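# A Cubically Convergent Bordered Eigenvalue Algorithm for the Trust–Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rojas, Santos and Sorensen solve the trust–region subproblem through a sequence of symmetric bordered eigenproblems, and prove local superlinear convergence with constants that depend on the problem. We give an algorithm that varies the border as well as the corner entry and needs one extreme eigenpair per iteration. Assuming exact eigenpairs and a nonzero linear term, we prove that it converges globally and q–cubically, including in the hard case and the near hard case. The constants in the rate of the suitably scaled multipliers are absolute. Relative accuracy $\varepsilon$ in the objective is reached after at most $\log_2\log_2(3/\varepsilon)+\log_3\log_2(3/\varepsilon)+12$ eigenproblems, whatever the data and the dimension. We also prove worst–case lower bounds, in sufficiently large dimension, for deterministic methods that use the smallest eigenpairs of arbitrarily bordered matrices and few additional matrix–vector products. Within this class the order three is optimal, and so is our count, up to a term $O(\log\log\log(1/\varepsilon))$.

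**AMS classification:** Primary 65F15; Secondary 90C20, 65Y20

**Key words and phrases:** Trust region, bordered matrix, hard case, order of convergence, oracle complexity.

## 1 Introduction

Given a symmetric matrix $A\in\mathbb R^{n\times n}$, a vector $g\in\mathbb R^n$ and a radius $\Delta>0$, the *trust–region subproblem* is

$$\min\ \psi(x)\equiv\tfrac12x^TAx+g^Tx\quad\text{subject to}\quad\|x\|\le\Delta, \tag{1}$$

where the norm is Euclidean. It defines the step of a trust–region method, and it is also used to regularize ill–posed problems. We assume $g\ne0$, since otherwise (1) is an eigenvalue problem for $A$.

When $A$ is too large to be factored, one can approach (1) through the bordered matrices

$$B(\alpha,b)=\begin{pmatrix}\alpha&b^T\\ b&A\end{pmatrix},$$

whose smallest eigenpairs can be approximated using matrix–vector products alone. Sorensen [18] and Rendl and Wolkowicz [14] fix $b=g$ and adjust $\alpha$ until the smallest eigenvalue equals the optimal multiplier $\lambda_*$. The method LSTRS of Rojas, Santos and Sorensen [15] uses two eigenpairs and covers the hard case within the same iteration. Their main result [15, Lemma 5.6 and Theorem 5.1] is that, near $\lambda_*$,

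$$|\lambda_{k+1}-\lambda_*|\le\mathcal C\,|\lambda_k-\lambda_*|\,|\lambda_{k-1}-\lambda_*|.$$

This gives q–superlinear convergence, of r–order at least $(1+\sqrt5)/2$. The neighborhood and the bound for $\mathcal C$ deteriorate in the near hard case, and the global convergence theorem of [15] gives no iteration count.

Higher orders have since been proved in eigenvalue optimization, of which the search for $\alpha$ is a one–parameter instance [14]. The subspace method of Kangal, Meerbergen, Mengi and Michiels [8] converges superlinearly. Kressner, Lu and Vandereycken [10] obtain the local order $1+\sqrt2$ when the optimal eigenvalue is simple. Kangal and Mengi [9] obtain quadratic convergence at a multiple eigenvalue under nondegeneracy assumptions. These are the highest orders we know of for iterations of this kind, and they are local results. Lampe, Rojas, Sorensen and Voss [11] reduce the cost of the eigenproblems within LSTRS. The global analyses of Hazan and Koren [6] and of He et al. [7] rest on bisection, and their bounds on the number of eigenproblems are at least logarithmic in the accuracy. The homogeneous model of [7] already allows a general border.

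Other methods use different basic operations. Moré and Sorensen [12] factor shifted matrices, and Gould, Robinson and Thorne [5] reach higher orders with additional solves per factorization. Ye [20] combines a geometric binary search with Newton's method and needs a doubly logarithmic number of linear systems. Adachi, Iwata, Nakatsukasa and Takeda [1] solve a single generalized eigenproblem of order $2n$, which is not symmetric definite. For Krylov and extended Krylov methods, see [2, 3, 4].

In this work we keep the basic operation of [14, 15, 18], a symmetric bordered eigenproblem of order $n+1$, but we let the border change. In the final phase of our algorithm, each border is a multiple of the last $n$ components of the previous eigenvector. For exact eigenpairs and exact arithmetic we prove the following.

1. The iteration converges globally and q–cubically in all cases, with one eigenpair per step. When $\lambda_*$ is negative and lies below the spectrum of $A$, the scaled multiplier errors of the final phase satisfy $e_{k+1}\le16e_k^3$, however close the problem is to the hard case (Theorem 5.1).
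2. A feasible point with relative objective error at most $\varepsilon$ is found with at most $\log_2L+\log_3L+12$ eigenproblems, where $L=\log_2(3/\varepsilon)$. Only a fixed number of vectors is stored (Theorem 5.2).
3. Consider deterministic methods that receive any fixed number of smallest eigenpairs of matrices $B(\alpha,b)$ of their choice, and form few other products with $A$. In the worst case over all dimensions, they can improve neither the order three nor the leading term of this count (Theorem 6.1 and Corollary 6.1).

Several ingredients are borrowed. Geometric bisection followed by a fast local method is Ye's strategy [20]. Our borders form a rational Krylov sequence [16], and our scalar update is modeled on Traub's two–step iteration [19]. The lower bounds use a resisting oracle in the sense of Nemirovsky and Yudin [13]. The new elements are a way to carry out a third–order step with a single eigenpair, its analysis with absolute constants, and the constructions that prove optimality.

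Section 2 collects the facts about (1) that we need, and Section 3 studies general borders. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 contains the lower bounds and Section 7 some closing remarks.

## 2 Structure of the Problem

Let $\delta_1$ be the smallest eigenvalue of $A$, and let $\psi_*<0$ be the optimal value of (1). As in [15], we take the multiplier to be nonpositive.

**Lemma 2.1 ([17])** *A feasible point $x_*$ solves (1) if and only if there is $\lambda_*\le0$ such that $(A-\lambda_*I)x_*=-g$, the matrix $A-\lambda_*I$ is positive semidefinite, and $\lambda_*(\Delta-\|x_*\|)=0$.*

Define

$$\delta_0=\min\{0,\delta_1\},\qquad\mu_*=\delta_0-\lambda_*\ge0,\qquad y=-(A-\lambda_*I)^\dagger g.$$

We have $\mu_*=0$ in the hard case and when there is an interior solution. In a near hard case, $\mu_*$ is positive but small. If $\mu_*>0$, then $x_*=y$ and $\|y\|=\Delta$.

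For $\lambda<\delta_1$ let

$$x(\lambda)=-(A-\lambda I)^{-1}g,\qquad\phi(\lambda)=g^T(A-\lambda I)^{-1}g,$$

so that $\phi'(\lambda)=\|x(\lambda)\|^2$. This derivative is strictly increasing. It tends to $\|y\|^2\le\Delta^2$ as $\lambda\uparrow\lambda_*$, with equality if $\mu_*>0$. Therefore, for $\lambda<\delta_0$,

$$\|x(\lambda)\|\le\Delta\iff\lambda\le\lambda_*. \tag{2}$$

When (2) holds with $\lambda\le\lambda_*$, we define a feasible point $\widehat x(\lambda)$ in the manner of [12]. If $\delta_0=0$, let $\widehat x(\lambda)=x(\lambda)$. Otherwise let $q$ be a unit eigenvector of $A$ for $\delta_1$, and let $\widehat x(\lambda)=x(\lambda)+\tau q$, where $\|\widehat x(\lambda)\|=\Delta$ and $\tau q^Tx(\lambda)\ge0$.

One eigenvalue fixes the scale of the problem.

**Lemma 2.2** *Let $-\theta$ be the smallest eigenvalue of $B(0,g/\Delta)$. Then*

$$\tfrac12\theta\Delta^2\le|\psi_*|\le\theta\Delta^2\qquad\text{and}\qquad\mu_*\le\theta.$$

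*Proof.* The Rayleigh quotient at $(\Delta,x^T)^T$ is $2\psi(x)/(\Delta^2+\|x\|^2)$. Multiples of these vectors are dense in $\mathbb R^{n+1}$, so the infimum of this quotient over $x$ is $-\theta$. Taking $x=x_*$ gives $\theta\ge|\psi_*|/\Delta^2$.

If $\|x\|=r\Delta$ with $r>1$ and $g^Tx\le0$, then $\psi(-x)\ge\psi(x)\ge r^2\psi(x/r)\ge r^2\psi_*$. Hence $\psi(x)\ge\psi_*(1+\|x\|^2/\Delta^2)$ for every $x$, which gives $\theta\le2|\psi_*|/\Delta^2$.

Finally, if $\mu_*>0$, then $2|\psi_*|=x_*^T(A-\lambda_*I)x_*-\lambda_*\Delta^2\ge2\mu_*\Delta^2$. □

The next lemma converts an error in the multiplier into a relative error in the objective.

**Lemma 2.3** *If $\lambda<\delta_0$ and $\lambda\le\lambda_*$, then*

$$\frac{\psi(\widehat x(\lambda))-\psi_*}{|\psi_*|}\le\frac{2(\lambda_*-\lambda)}{\theta}.$$

*Proof.* For every $x$,

$$2\psi(x)=(x-x(\lambda))^T(A-\lambda I)(x-x(\lambda))+\lambda\|x\|^2-\phi(\lambda). \tag{3}$$

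Thus $2\psi_*\ge\lambda\Delta^2-\phi(\lambda)$. Put $\mu=\delta_0-\lambda$, and note that $\tau^2\le\Delta^2-\|x(\lambda)\|^2$ when $\delta_0<0$. For both definitions of $\widehat x$, (3) gives

$$2\big(\psi(\widehat x(\lambda))-\psi_*\big)\le\mu\big(\Delta^2-\|x(\lambda)\|^2\big).$$

We also have $\|x(\lambda)\|\ge\Delta\mu_*/\mu$. This is trivial if $\mu_*=0$. Otherwise it follows from $(a-\lambda_*)/(a-\lambda)\ge\mu_*/\mu$, which holds for every eigenvalue $a$ of $A$. Hence the right–hand side above is at most $\Delta^2(\mu^2-\mu_*^2)/\mu\le2\Delta^2(\mu-\mu_*)$. Lemma 2.2 completes the proof. □

## 3 Changing the Border

**Lemma 3.1** *For $\lambda<\delta_1$ let $S(\lambda)=\alpha-\lambda-b^T(A-\lambda I)^{-1}b$. The function $S$ is strictly decreasing and tends to $+\infty$ as $\lambda\to-\infty$. A number $\lambda<\delta_1$ is an eigenvalue of $B(\alpha,b)$ if and only if $S(\lambda)=0$. In that case it is the smallest eigenvalue, it is simple, and its eigenvector is $(1,-b^T(A-\lambda I)^{-1})^T$.*

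*Proof.* We have $S'\le-1$. If $(\nu,u^T)^T$ is an eigenvector for $\lambda<\delta_1$, the last $n$ equations give $u=-\nu(A-\lambda I)^{-1}b$. Hence $\nu\ne0$, and the first equation reads $S(\lambda)=0$. The same computation proves the converse. □

With a short border we can place the smallest eigenvalue near any chosen point below $\delta_0$.

**Lemma 3.2** *Let $b\ne0$ and $\sigma,\eta>0$. The smallest eigenvalue of $B(\delta_0-\sigma,\ \sqrt\eta\,\sigma b/\|b\|)$ is $\lambda=\delta_0-\mu$, where $\sigma<\mu\le(1+\eta)\sigma$. Its eigenvector determines $(A-\lambda I)^{-1}b$.*

*Proof.* Since $S(\delta_0-\sigma)<0$, Lemma 3.1 applies and $\mu>\sigma$. The equation $S(\lambda)=0$ then gives $\mu-\sigma\le\eta\sigma^2/\mu\le\eta\sigma$. □

We call this computation a *probe of $b$ at $\sigma$*. Unless stated otherwise, $\eta=0.01$. By (2), a probe of $g$ decides whether $\mu\ge\mu_*$.

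We now describe what is learned when each eigenvector supplies the next border. Given $\lambda_1,\lambda_2,\ldots<\delta_1$, put $b_0=g$, $w_0=1$, $H_0=0$ and

$$\begin{aligned}b_j&=(A-\lambda_jI)^{-1}b_{j-1},\qquad w_j(\lambda)=(\lambda-\lambda_j)\,w_{j-1}(\lambda),\\ H_j(\lambda)&=H_{j-1}(\lambda)+w_{j-1}(\lambda)^2\big(b_{j-1}^Tb_j+(\lambda-\lambda_j)\|b_j\|^2\big).\end{aligned} \tag{4}$$

**Lemma 3.3** *Let $h_k(\lambda)=b_k^T(A-\lambda I)^{-1}b_k$. Then*

$$\phi=H_k+w_k^2h_k\qquad\text{and}\qquad x(\lambda_k)=-\sum_{j=1}^kw_{j-1}(\lambda_k)\,b_j. \tag{5}$$

*Proof.* The resolvent identity gives

$$(A-\lambda I)^{-1}b_{j-1}=b_j+(\lambda-\lambda_j)(A-\lambda I)^{-1}b_j.$$

Applying it for $j=1,\ldots,k$ at $\lambda=\lambda_k$ proves the second formula. Applying it twice for the same $j$ gives

$$h_{j-1}(\lambda)=b_{j-1}^Tb_j+(\lambda-\lambda_j)\|b_j\|^2+(\lambda-\lambda_j)^2h_j(\lambda),$$

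and the first formula follows by induction. □

Thus $H_k$ is the Hermite interpolant of $\phi$ with double nodes $\lambda_1,\ldots,\lambda_k$. Its remainder involves $h_k$, which is exactly the function that appears in the eigenvalue equation when the border is a multiple of $b_k$.

## 4 The Algorithm

### 4.1 Interpolating Scheme

When $\mu_*>0$ we must solve $\phi'(\lambda)=\Delta^2$. Traub's third–order iteration [19] takes a Newton step to a point $\widehat\lambda$ and then a second step with the same slope. The second step requires

$$\phi'=H_k'+(w_k^2)'h_k+w_k^2h_k'$$

at $\widehat\lambda$, which would normally cost another eigenproblem. We avoid this cost as follows. The first term is known, the last is of third order, and the middle term can be left for the next eigenproblem to evaluate implicitly.

For $k\ge2$ let

$$D=H_k''(\lambda_k),\qquad s=\frac{\Delta^2-H_k'(\lambda_k)}D,\qquad\widehat\lambda=\lambda_k+s, \tag{6}$$

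$$\alpha=\widehat\lambda+\frac{\Delta^2-H_k'(\widehat\lambda)}D-\frac{3s^3}{(\delta_0-\lambda_k)^2},\qquad\omega=\left(\frac{(w_k^2)'(\widehat\lambda)}D\right)^{1/2}. \tag{7}$$

The next iterate $\lambda_{k+1}$ is the smallest eigenvalue of $B(\alpha,\omega b_k)$, and its eigenvector is $(1,-\omega b_{k+1}^T)^T$. The last term in $\alpha$ keeps the iterates to the left of $\lambda_*$, which will ensure that $\omega$ is real.

### 4.2 Safeguarding

The scheme (6)–(7) needs $\mu_*$ to within ten percent. We first probe at rapidly decreasing distances from $\delta_0$. If $\mu_*=0$, these probes converge to $\lambda_*$. Otherwise they bracket $\mu_*$, and we bisect the bracket geometrically as in [20]. The algorithm does not need to know in advance which case holds.

### 4.3 The Complete Method

**Algorithm 4.1**

*Input:* $A$, $g\ne0$, $\Delta>0$, $\gamma\in(0,\frac12]$.

1. Compute the smallest eigenpair of $B(0,0)$. This gives $\delta_0$, and also $q$ if $\delta_0<0$. Compute $\theta$ as in Lemma 2.2 and set $\mu_U=\theta$.
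2. For $j=0,1,\ldots$, probe $g$ at $\theta\gamma^{3^j}$, obtaining $\lambda^{(j)}=\delta_0-\mu$. If $\|x(\lambda^{(j)})\|\le\Delta$, set $\mu_U=\mu$. Otherwise set $\mu_L=\mu$ and go to Step 3.
3. While $\mu_U>1.1\mu_L$, probe $g$ at $\sqrt{\mu_L\mu_U}$, obtaining $\lambda=\delta_0-\mu$. Set $\mu_U=\mu$ if $\|x(\lambda)\|\le\Delta$, and $\mu_L=\mu$ otherwise.
4. Probe $g$ at $1.01^2\mu_U$ to obtain $\lambda_1,b_1$. Probe $b_1$ at $1.01\mu_U$ to obtain $\lambda_2,b_2$.
5. For $k=2,3,\ldots$, compute $\alpha$ and $\omega$ from (4), (6) and (7). Obtain $\lambda_{k+1},b_{k+1}$ from the smallest eigenpair of $B(\alpha,\omega b_k)$.

### 4.4 Stopping Criteria

Given $\varepsilon\in(0,1)$, take $\gamma=\varepsilon/3$ and let $L=\log_2(3/\varepsilon)$.

If the first probe of Step 2 gives $\|x(\lambda^{(0)})\|\le\Delta$, return $\widehat x(\lambda^{(0)})$.

Otherwise stop Step 5 after $\lceil\log_3L\rceil$ iterations, with last iterate $\lambda_k$. Probe $g$ at $\delta_0-\lambda_k$ with $\eta=\varepsilon/4$, obtaining $\lambda$, and return $\widehat x(\lambda)$.

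## 5 Convergence Analysis

All eigenpairs and arithmetic operations are taken to be exact.

### 5.1 Iterates are well defined

Suppose $\mu_*>0$, and write $e_j=(\lambda_*-\lambda_j)/\mu_*$. We will show that Step 5 maintains the conditions

$$0<e_k\le\cdots\le e_1,\qquad e_k\le\frac18,\qquad\prod_{j<k}e_j^2\le\frac{e_k}4,\qquad\sum_{j\le k}\frac1{e_j}\le\frac2{e_k}. \tag{8}$$

**Lemma 5.1** *Suppose Step 3 is entered with $\log_2(\mu_U/\mu_L)\le R$, where $R\ge1$. Then it makes at most $\lceil\log_2(10R)\rceil$ probes, and after Step 4 the conditions (8) hold for $k=2$.*

*Proof.* By (2) and Lemma 2.2 we always have $\mu_L<\mu_*\le\mu_U$. A probe replaces $\ell=\ln(\mu_U/\mu_L)$ by a number at most $\ell/2+0.01$. After $i$ probes, $\ell\le2^{-i}R\ln2+0.02$, and this is less than $\ln1.1$ once $2^i\ge10R$.

At the end of Step 3, the ratio $r=\mu_U/\mu_*$ lies in $[1,1.1)$. Lemma 3.2 gives

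$$1.01\,r<1+e_2\le1.01^2r<1+e_1\le1.01^3r.$$

Hence $0.01<e_2<1/8$ and $e_2<e_1<e_2+0.023$. The inequality $(u+0.023)^2\le u/4$ holds at $u=0.01$ and at $u=1/8$, and by convexity it holds between them. Thus $e_1^2\le e_2/4$, and (8) follows. □

### 5.2 Local Convergence

#### 5.2.1 Technical Lemma

**Lemma 5.2** *Let $\mu_*>0$ and suppose (8) holds for some $k\ge2$. Then (6) and (7) are well defined, $\omega>0$, and*

$$e_k^3<e_{k+1}\le16e_k^3.$$

*Moreover, (8) holds for $k+1$.*

*Proof.* We use only that $\lambda_*<\delta_0\le\delta_1$ and $\phi'(\lambda_*)=\Delta^2$. The step is unaffected by an increasing affine change of the variable $\lambda$, and by multiplication of $\phi$ by a positive constant, provided $\delta_0$ and $\Delta^2=\phi'(\lambda_*)$ are transformed accordingly. We may therefore assume $\lambda_*=0$, $\delta_0=1$ and $\phi''(0)=1$. Then $\lambda_j=-e_j$ and

$$\phi(z)=\frac12\sum_i\frac{\pi_ia_i^3}{a_i-z},\qquad a_i\ge1,\quad\pi_i\ge0,\quad\sum_i\pi_i=1.$$

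Write $e=e_k$, $w=w_k$, $h=h_k$ and $f=\phi'-\Delta^2$. Since $f(0)=0$,

$$f(z)=\sum_i\pi_i\frac{z\,(1-z/(2a_i))}{(1-z/a_i)^2},\qquad f'(z)=\sum_i\frac{\pi_i}{(1-z/a_i)^3},$$

$$h(z)=\frac12\sum_i\frac{\pi_ia_i^3}{(a_i-z)\prod_{j\le k}(a_i+e_j)^2}.$$

The numerical inequalities below use $e\le1/8$.

*The first step.* By (5), $H_k'(-e)=\phi'(-e)$ and

$$D=f'(-e)-2w_{k-1}(-e)^2h(-e).$$

We have $0<2h(-e)\le f'(-e)$, and (8) gives $w_{k-1}(-e)^2\le e/4$. Also $(1+e)^{-3}\le f'(-e)\le1$. Therefore

$$(1-e/4)f'(-e)\le D\le f'(-e),\qquad1\le\frac1D\le\frac{(1+e)^3}{1-e/4}\le1+4e.$$

A termwise comparison shows that

$$e\,f'(-e)\le-f(-e)\le e(1+e/2)(1+e)f'(-e).$$

Since $s=-f(-e)/D$ and $(1+e/2)(1+e)\le(1+2e)(1-e/4)$, we obtain $e\le s\le e(1+2e)$. Thus $\zeta\equiv\widehat\lambda=s-e$ satisfies

$$0\le\zeta\le2e^2\le\frac e4,\qquad\frac1{D(1-\zeta)^2}\le\frac{1+4e}{1-e/2}\le1+5e\le\frac{13}8. \tag{9}$$

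*The border.* By (8) and (9),

$$w(\zeta)^2=\prod_{j\le k}e_j^2\Big(1+\frac\zeta{e_j}\Big)^2\le\frac{e^3}4\exp(8e)\le0.68\,e^3,$$

$$0<(w^2)'(\zeta)=2w(\zeta)^2\sum_{j\le k}\frac1{\zeta+e_j}\le2.72\,e^2.$$

In particular, $\omega>0$. For $z\le\zeta$ we have $0<h'(z)\le\frac12(1-\zeta)^{-2}$, so (9) gives

$$\frac{h'(z)}D\le\frac{13}{16},\qquad\omega^2h'(z)\le2.21\,e^2. \tag{10}$$

*The eigenvalue.* Substitute $H_k'=\phi'-(w^2)'h-w^2h'$ in (7). The function of Lemma 3.1 becomes

$$S(z)=\alpha-z-\omega^2h(z)=T_1+T_2-T_3+\omega^2\big(h(\zeta)-h(z)\big)-z,$$

where

$$T_1=\zeta-\frac{f(\zeta)}D,\qquad T_2=\frac{w(\zeta)^2h'(\zeta)}D,\qquad T_3=\frac{3s^3}{(1+e)^2}.$$

Using $\zeta\le f(\zeta)\le\zeta(1-\zeta)^{-2}$, the estimates (9) and (10), and $e\le s\le5e/4$, we find

$$-10e^3\le T_1\le0,\qquad0\le T_2\le0.56\,e^3,\qquad2.37\,e^3\le T_3\le6e^3.$$

Since $h$ is increasing, $S(-16e^3)\ge0$. On the other hand, (10) gives

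$$\omega^2\big(h(\zeta)-h(-e^3)\big)\le2.21\,e^2(2e^2+e^3)\le0.59\,e^3,$$

so that

$$S(-e^3)\le(0.56-2.37+0.59+1)\,e^3<0.$$

By Lemma 3.1, $\lambda_{k+1}\in[-16e^3,-e^3)$, and the eigenvector has the form stated in §4.1.

Finally, $e_{k+1}\le e/4$, and

$$\prod_{j\le k}e_j^2\le\frac{e^3}4<\frac{e_{k+1}}4,\qquad\sum_{j\le k+1}\frac1{e_j}\le\frac2e+\frac1{e_{k+1}}\le\frac2{e_{k+1}}.$$

This proves (8) for $k+1$. □

#### 5.2.2 Cubic Convergence Result

**Theorem 5.1** *Let $A$ be symmetric, $g\ne0$, $\Delta>0$ and $\gamma\in(0,\frac12]$. Run Algorithm 4.1 without a stopping criterion.*

*(i) If $\mu_*=0$, the algorithm remains in Step 2. The errors $e^{(j)}=(\lambda_*-\lambda^{(j)})/\theta$ tend to zero and satisfy*

$$0<e^{(j+1)}\le1.01\,\big(e^{(j)}\big)^3.$$

*(ii) If $\mu_*>0$, the algorithm reaches Step 5. For $\gamma=\frac12$ it does so after at most $\log_2L_*+\log_3L_*+12$ eigenproblems, where $L_*=\log_2(2\theta/\mu_*)$. For every $\gamma$ and all $k\ge2$,*

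$$0<e_{k+1}\le16e_k^3\qquad\text{and}\qquad e_k\le\tfrac14\,2^{-3^{k-2}}.$$

*(iii) The vectors $x(\lambda^{(j)})$ in case (i), and $x(\lambda_k)$ in case (ii), converge q–cubically to $y$.*

*Proof.* If $\mu_*=0$, then by (2) every probe gives $\|x(\lambda^{(j)})\|\le\Delta$. Lemma 3.2 gives $\gamma^{3^j}<e^{(j)}\le1.01\gamma^{3^j}$, and (i) follows.

If $\mu_*>0$, Step 2 ends at some index $j$, because the distances probed tend to zero. Lemmas 5.1 and 5.2 then give $4e_2\le\frac12$ and $4e_{k+1}\le(4e_k)^3$, which proves both error bounds.

Now let $\gamma=\frac12$. If $j\ge1$, then $\mu_*\le1.01\,\theta\,2^{-3^{j-1}}$. Hence $3^j\le3L_*$, and this also holds for $j=0$ since $L_*\ge1$. Lemma 5.1 applies with $R=3L_*$. The number of eigenproblems in Steps 1–4 is therefore at most

$$2+(\log_3L_*+2)+\lceil\log_2(30L_*)\rceil+2\le\log_2L_*+\log_3L_*+12.$$

For (iii), observe that $x(\lambda)-y=(\lambda-\lambda_*)(A-\lambda I)^{-1}y$. Since $y$ is a nonzero vector in the range of $A-\lambda_*I$,

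$$\frac{\|x(\lambda)-y\|}{\lambda_*-\lambda}\longrightarrow\|(A-\lambda_*I)^\dagger y\|>0\qquad\text{as }\lambda\uparrow\lambda_*.$$

The vectors thus inherit the order of the multipliers. □

**Remark:** A near hard case affects only the number of preliminary probes, and only through $\log\log(2\theta/\mu_*)$. If the vectors $x(\lambda_k)$ are wanted at every iteration, they can be formed from (5) by keeping the $b_j$. The iteration itself does not need them.

### 5.3 Global Convergence

**Theorem 5.2** *Let $A$ be symmetric, $g\ne0$, $\Delta>0$ and $\varepsilon\in(0,1)$. With the stopping criteria of §4.4, Algorithm 4.1 returns a feasible point $x$ with $\psi(x)-\psi_*\le\varepsilon|\psi_*|$. It computes the smallest eigenpair of at most*

$$\log_2\log_2(3/\varepsilon)+\log_3\log_2(3/\varepsilon)+12$$

*bordered matrices and makes no other use of $A$. Outside the eigensolver, it stores a fixed number of vectors and $O(1+\log\log(3/\varepsilon))$ scalars.*

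*Proof.* If the algorithm stops at the first probe, then $0\le\lambda_*-\lambda^{(0)}\le1.01\,\theta\varepsilon/3$, and Lemma 2.3 gives the stated accuracy.

Otherwise Step 3 is entered with $\mu_U=\theta$ and $\mu_L>\theta\varepsilon/3$, so Lemma 5.1 applies with $R=L$. By Theorem 5.1, the last iterate satisfies $e_k\le2^{-L}/4=\varepsilon/12$. The final probe yields

$$\mu_*<\delta_0-\lambda\le(1+\varepsilon/4)(1+\varepsilon/12)\mu_*\le(1+\varepsilon/2)\mu_*.$$

Thus $0<\lambda_*-\lambda\le\varepsilon\theta/2$, and Lemma 2.3 applies again. The number of eigenproblems is at most

$$2+1+\lceil\log_2(10L)\rceil+2+\lceil\log_3L\rceil+1\le\log_2L+\log_3L+12.$$

The recurrence (4) requires two consecutive vectors $b_j$ and three scalars per iteration. □

## 6 Lower Bounds

### 6.1 The Model

We consider deterministic methods that are given $n$, $g$ and $\Delta$, and learn about $A$ through two kinds of queries.

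- An *eigenvalue query* specifies any $(\alpha,b)\in\mathbb R\times\mathbb R^n$. It returns the $p$ smallest eigenvalues of $B(\alpha,b)$, counted with multiplicity, together with orthonormal eigenvectors. Where the eigenvectors are not unique, any valid choice may be returned.
- A *product* specifies any $b$ and returns $Ab$.

Queries may be chosen adaptively and in any order. All other computation and storage are free. The method ends by returning a number $\lambda^\circ$ and a feasible point $x^\circ$. Algorithm 4.1 is such a method, with $p=1$ and no products.

**Theorem 6.1** *There is an absolute constant $C$ with the following property. Let $0\le J\le k$, $M\ge0$ and $p\ge1$ be integers, and let $n\ge2(k+M)+p+8$. For every deterministic method that makes at most $k$ eigenvalue queries and $M$ products, there are a problem with $\|A\|\le1$, $0<\|g\|\le\sqrt5$, $\Delta^2=\frac12$, and valid answers to the queries, such that*

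$$\min\left\{|\lambda^\circ-\lambda_*|,\ \frac{\psi(x^\circ)-\psi_*}{|\psi_*|}\right\}\ge\exp\Big(-C(J+M+1)\big(2^J+3^{k-J}\big)\Big).$$

*For $J=0$ the problem can be chosen with $\mu_*\ge1/8$.*

We construct the problem while the method runs. During the first $J$ eigenvalue queries we conceal the order of magnitude of $\mu_*$, and afterwards we conceal its digits. By adding dummy queries, we may assume that there are exactly $k$ eigenvalue queries. We write $G=J+M+1$, and $C$ denotes absolute constants that may change from line to line.

### 6.2 A Resisting Oracle

The oracle maintains a nonzero nonnegative measure $m$ that has a bounded density and compact support in $(0,2]$. It also maintains a list of *nodes* $\mu_i\ge0$ and an integer $d$ larger than the number of nodes. With $w(t)=\prod_i(t+\mu_i)$, define the spaces of rational functions

$$\mathcal V=\{P/w:\deg P\le d\},\qquad\mathcal R=\{Q/w^2:\deg Q\le2d\}.$$

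Finally, it maintains a linear map $U:\mathcal V\to\mathbb R^n$ that is isometric for the inner product of $L^2(m)$, and a subspace $\mathcal N\perp U\mathcal V$.

Initially there are no nodes, $d=1$ and $\dim\mathcal N=p+1$. The vector $g$ is the image under $U$ of the function $t$.

A change of $m$ is *admissible* if it preserves the integral of every function in $\mathcal R$. Such a change leaves $U$ isometric. To *add a node* $\mu$ means to append it to the list and to increase $d$ by one. Whenever $d$ increases, the spaces $\mathcal V$ and $\mathcal R$ grow, and we extend $U$ isometrically with its range orthogonal to $\mathcal N$.

For either kind of query, write $b=Uf+b_\perp$ with $f\in\mathcal V$ and $b_\perp\perp U\mathcal V$, and enlarge $\mathcal N$ to contain $b_\perp$. A product is answered by increasing $d$ by one and returning $U(tf)-b$.

For an eigenvalue query, consider the strictly increasing function

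$$F_m(\mu)=\alpha+1+\mu-\int\frac{f(t)^2}{t+\mu}\,dm-\frac{\|b_\perp\|^2}\mu,\qquad\mu>0.$$

Let $\mu(m)$ be its zero, and put $\mu(m)=0$ if it has none. The latter happens exactly when

$$b_\perp=0\qquad\text{and}\qquad\alpha+1\ge\int\frac{f(t)^2}t\,dm. \tag{11}$$

The oracle first makes an admissible change of $m$, to be specified below, and then adds the node $\mu=\mu(m)$. If $\mu>0$, it returns the eigenvalue $-1-\mu$ with the normalization of

$$\begin{pmatrix}1\\-U\big(f/(t+\mu)\big)-b_\perp/\mu\end{pmatrix}.$$

All the other pairs returned have eigenvalue $-1$ and eigenvectors $(0,v^T)^T$, where the vectors $v$ are orthonormal in $\mathcal N\cap b^\perp$.

Let $\beta_\tau$ be the uniform probability measure on $[\tau,2\tau]$. Every measure that we use has the form

$$m=\beta_\tau+m',\qquad0<\tau\le1,\qquad m'\text{ of total variation at most }\tfrac14. \tag{12}$$

Put $N(\mu)=\int t^2(t+\mu)^{-2}\,dm$.

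**Lemma 6.1** *Suppose the final measure satisfies (12). Then there is a symmetric matrix $A$ with $\|A\|\le1$ and $\delta_1=-1$ for which all the answers are valid. Moreover, $\|g\|^2\le5$, and for $\Delta^2=\frac12$ the number $\mu_*=-1-\lambda_*$ satisfies*

$$N(\mu_*)=\tfrac12,\qquad\tau/8<\mu_*<2\tau.$$

*Proof.* By (12), $N(\tau/8)\ge\frac{64}{81}-\frac14>\frac12>N(2\tau)$. Hence $N=\frac12$ has a root $\mu_*$ in the stated interval, and we add it as a last node.

Let $T$ be the orthogonal compression to $\mathcal V$ of multiplication by $t$, and set $A=UTU^T-I$. The spectrum of $T$ lies in $(0,2]$, and $A=-I$ on $\mathcal N$. Whenever $u$ and $tu$ both belong to $\mathcal V$, we have $Tu=tu$. This validates the products. It also shows that $(T+\mu)^{-1}f=f/(t+\mu)$ for the pair $f,\mu$ of each eigenvalue query.

The integral of $f^2/(t+\mu)$ has not changed since the node $\mu$ was added. If $\mu>0$, it follows that $S(-1-\mu)=0$, and Lemma 3.1 validates the first pair. If $\mu=0$, then (11) gives $\alpha+1\ge\langle f,T^{-1}f\rangle$, so $S>0$ on $(-\infty,-1)$. In either case no further eigenvalue lies below $-1$, so the remaining pairs are valid.

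Finally, $x_*=-U(t/(t+\mu_*))$ and $\lambda_*=-1-\mu_*$ satisfy Lemma 2.1, and $\|g\|^2=\int t^2\,dm\le5$. □

Besides the method's queries and the node $\mu_*$, we will use one extra product and two extra nodes. Hence $\dim\mathcal V\le k+M+6$ and $\dim\mathcal N\le k+M+p+2$. The hypothesis on $n$ therefore leaves room for every extension of $U$.

### 6.3 Concealing the Scale

We first show that mass can be moved across an interval free of nodes, at the price of a small correction near its ends.

**Lemma 6.2** *Suppose that no node lies in $(t_1,t_2)$, where $t_1>0$, and let $K\ge2$. Suppose that $[\tau,2\tau]$ and $[\tau',2\tau']$ are contained in $[Kt_1,t_2/K]$. Then there is a function $u$, supported on $E=[t_1,2t_1]\cup[t_2,2t_2]$, such that $|u|\le C_0^d/K$ and the measure*

$$\beta_{\tau'}-\beta_\tau+u(t)\,dt/t$$

*annihilates $\mathcal R$. Here $C_0\ge1$ is an absolute constant.*

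*Proof.* Up to a constant factor, $w^2=t^aV$, where $a\le2d$ is twice the number of nodes in $[0,t_1]$ and

$$V(t)=\prod_{\mu_i\le t_1}(1+\mu_i/t)^2\prod_{\mu_i\ge t_2}(1+t/\mu_i)^2.$$

On $E$ we have $1\le V\le9^d$. On $[Kt_1,t_2/K]$ we have $0\le1-1/V\le2d/K$.

For $R\in\mathcal R$ write $RV=\sum_{i=-a}^{2d-a}c_it^i$, and let $\|R\|_E=\int_E|R|\,dt/t$. The coefficients of a polynomial of degree at most $2d$ are bounded by $C^d$ times its $L^1$ norm on $[1,2]$, as an expansion in Legendre polynomials shows. Apply this to the polynomials $z\mapsto z^a(RV)(t_1z)$ and $z\mapsto z^a(RV)(t_2z)$. We obtain

$$|c_i|\,t_1^i\le C^d\|R\|_E,\qquad|c_i|\,t_2^i\le C^d\|R\|_E.$$

Let $t\in[Kt_1,t_2/K]$. Using the first bound for $i<0$ and the second for $i>0$, we get $|c_i|t^i\le C^d\|R\|_E/K$ for all $i\ne0$. Hence

$$|R-c_0|\le\frac{|RV-c_0|}V+|c_0|\Big(1-\frac1V\Big)\le\frac{4dC^d}K\,\|R\|_E.$$

Since $\beta_\tau$ and $\beta_{\tau'}$ have the same mass, the functional $R\mapsto\int R\,d(\beta_\tau-\beta_{\tau'})$ has norm at most $C_0^d/K$. By the Hahn–Banach theorem it extends to $L^1(E,dt/t)$ with the same norm, and we take for $u$ the function that represents the extension. □

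**Lemma 6.3** *The oracle can answer all queries up to the $J$th eigenvalue query so that, at that point, $m=\beta_\tau+m'$ with $m'\ge0$ of mass at most $\frac18$, no node lies in $(\tau/16,4\tau)$, and*

$$\exp(-CG2^J)\le\tau\le1.$$

*For $J=0$ we can take $m=\beta_1$.*

*Proof.* Let $J\ge1$. Throughout this phase $d\le G$. Put

$$K=\exp(C_1G),\qquad\Lambda=2^{J+1}\ln(2K),\qquad\kappa=\frac1{16(\Lambda+1)}.$$

Since $J\le G$, we can choose the absolute constant $C_1$ so large that $K\ge8$ and $C_0^G/K\le\kappa/J$.

After $j$ eigenvalue queries we maintain the following properties.

- There is an interval $(t_1,t_2)\subset(\exp(-\Lambda),1)$ that contains no node and satisfies $\ln(t_2/t_1)=2^{-j}\Lambda$.
- We have $m=\beta_\tau+m'$ with $\tau=\sqrt{t_1t_2}$.
- The measure $m'$ is supported on $[\exp(-\Lambda),2]$, where its density with respect to $dt/t$ differs from $\kappa$ by at most $j\kappa/J$.

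For $j=0$ these properties define the initial measure. For $j\le J$ they imply that $m'$ is nonnegative and has mass at most $\frac18$.

Consider the next eigenvalue query, with $j<J$. Let $\tau_-=\sqrt{t_1\tau}$ and $\tau_+=\sqrt{\tau t_2}$. Consecutive ratios in the sequence $t_1,\tau_-,\tau,\tau_+,t_2$ are at least $2K$. Lemma 6.2 therefore gives two admissible replacements $m_\pm=\beta_{\tau_\pm}+m'_\pm$ for $m$, each of which changes the density of $m'$ by at most $\kappa/J$. They satisfy

$$\int\frac\tau{t+\tau}\,d(m_+-m_-)\le\frac1{2K+1}+\frac18-\frac K{K+1}<0.$$

Since $\tau$ is not a node, the function $(f(t)^2-f(-\tau)^2)/(t+\tau)$ belongs to $\mathcal R$. Consequently,

$$F_{m_+}(\tau)-F_{m_-}(\tau)=-f(-\tau)^2\int\frac{d(m_+-m_-)}{t+\tau}\ge0.$$

If $F_{m_+}(\tau)\ge0$, then $\mu(m_+)\le\tau$. In this case we choose $m_+$ and the interval $(\tau,t_2)$. Otherwise $F_{m_-}(\tau)<0$, so $\mu(m_-)>\tau$, and we choose $m_-$ and the interval $(t_1,\tau)$. In both cases the new node lies outside the new interval, and the three properties persist.

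After $J$ queries the interval is $(\tau/(2K),2K\tau)$ and $\tau\ge\exp(-\Lambda)$, which proves the lemma. □

### 6.4 Concealing the Digits

From now on $\tau$ is fixed. Let $\nu_1,\ldots,\nu_s$ be the subsequent nodes, not counting the last node $\mu_*$ of Lemma 6.1. Each is either produced by an eigenvalue query, or is a nonnegative number prescribed when its turn comes. We allow $M+1$ products in all.

**Lemma 6.4** *Starting from the state in Lemma 6.3, the oracle can maintain (12) and ensure that the final problem satisfies*

$$|\nu_j-\mu_*|\ge\mu_*\exp(-CG3^s),\qquad j=1,\ldots,s.$$

*Proof.* At the $j$th turn, let $\nu$ be $\mu(m)$ for the current measure, or the prescribed number. Put $W(t)=w(t)^2(t+\nu)$. Let $\mathcal L$ be the Legendre polynomial of degree $\ell=2d+2$ on $[\tau,2\tau]$, normalized so that $\max|\mathcal L|=1$ there. We add to $m$ one of the two measures

$$\pm\,2^{-j-3}\,\frac{W(t)\mathcal L(t)}{W(2\tau)}\,d\beta_\tau.$$

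Over all turns, the densities of these changes with respect to $\beta_\tau$ add up to at most $\frac18$ in absolute value. Hence $m$ stays nonnegative and (12) holds.

Each change annihilates $Q/W$ whenever $\deg Q\le2d+1$. It is therefore admissible. For an eigenvalue query it also preserves the integral of $f^2/(t+\nu)$. Thus $\mu(m)$ remains equal to $\nu$; when $\nu=0$ this follows from (11).

The value $N(\nu)$, however, does change. Since $t^2w(t)^2$ has degree at most $2d$, orthogonality shows that the change is

$$\pm\,2^{-j-3}\,\frac{\nu^2w(-\nu)^2}{W(2\tau)}\int\frac{\mathcal L(t)}{t+\nu}\,d\beta_\tau.$$

Rodrigues' formula, $\ell$ integrations by parts and Jensen's inequality give

$$\left|\int\frac{\mathcal L(t)}{t+\nu}\,d\beta_\tau\right|=\frac1\tau\int_0^1\frac{(z(1-z))^\ell}{(1+\nu/\tau+z)^{\ell+1}}\,dz\ge\frac{6^{-\ell}}{\tau\,(2+\nu/\tau)^{\ell+1}}.$$

For one of the two signs, then, the new measure satisfies

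$$\big|N(\nu)-\tfrac12\big|\ge\frac{2^{-j-3}}{(12+6\nu/\tau)^\ell}\left(\frac\nu{2\tau+\nu}\right)^2\prod_i\left(\frac{\nu-\mu_i}{2\tau+\mu_i}\right)^2, \tag{13}$$

where the product runs over all earlier nodes. We choose that sign and add the node $\nu_j=\nu$. From then on $t^2/(t+\nu)^2\in\mathcal R$, so (13) holds for the final measure as well.

Now take $\mu_*$ from Lemma 6.1, and put

$$a(\mu)=\frac{|\mu-\mu_*|}{\mu_*},\qquad r_0=\frac12,\qquad r_j=\min\{r_{j-1},a(\nu_j)\}.$$

Each of the first $J$ nodes has $a(\mu_i)\ge\frac12$. We claim that, for an absolute constant $c\in(0,\frac14]$,

$$r_j\ge c^{\,G+j}\prod_{i=1}^{j-1}r_i^2. \tag{14}$$

If $a(\nu_j)\ge r_{j-1}/2$, then $r_j\ge r_{j-1}/2$, which implies (14).

Otherwise $r_j=a(\nu_j)<\frac14$, and hence $3\tau/32\le\nu_j\le5\tau/2$. Since $|N'(\mu)|\le5/(2\mu)$, the left–hand side of (13) is at most $4r_j$. Every earlier node satisfies $a(\mu_i)>2a(\nu_j)$, and $2\tau<16\mu_*$. Therefore

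$$\frac{|\nu_j-\mu_i|}{2\tau+\mu_i}\ge\frac{a(\mu_i)}{2(17+a(\mu_i))}\ge\frac{\min\{1,a(\mu_i)\}}{36}.$$

This is at least $1/72$ for each of the first $J$ nodes, and at least $r_i/36$ for the node $\nu_i$. At this turn $d\le G+j$, so (13) implies (14).

Let $\Pi_j=r_1\cdots r_j$ and $\Pi_0=1$. By (14), $\Pi_j\ge c^{\,G+j}\Pi_{j-1}^3$. It follows that

$$\ln\frac1{\Pi_s}\le\ln\frac1c\,\sum_{j=1}^s(G+j)\,3^{s-j}\le CG3^s.$$

Since $a(\nu_j)\ge r_s\ge\Pi_s$, the proof is complete. □

### 6.5 Proof of the Lower Bound

*Proof of Theorem 6.1.* We answer the queries as in Lemmas 6.3 and 6.4. Once the method has returned $\lambda^\circ$ and $x^\circ$, we answer one extra product, with $b=x^\circ$. This determines $\chi(x^\circ)$, where

$$\chi(x)=2\,(x^TAx+g^Tx).$$

We then prescribe the two nodes $\max\{0,-1-\lambda^\circ\}$ and $\max\{0,-1-\chi(x^\circ)\}$, so that $s=k-J+2$. For the problem given by Lemma 6.1, Lemma 6.4 shows that both $|\lambda^\circ-\lambda_*|$ and $|\chi(x^\circ)-\lambda_*|$ are at least

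$$\xi=\frac\tau8\exp\big(-CG3^{k-J}\big).$$

We have $\chi(x_*)=\lambda_*$, and on the feasible set $\|\nabla\chi\|\le2(\sqrt2+\sqrt5)<8$. Hence $\|x^\circ-x_*\|\ge\xi/8$. Identity (3) at $\lambda=\lambda_*$ now gives

$$\psi(x^\circ)-\psi_*\ge\tfrac12\mu_*\|x^\circ-x_*\|^2\ge\frac{\tau\xi^2}{1024}.$$

Since $|\psi_*|<2$ and $\tau\ge\exp(-CG2^J)$, the stated bound follows. For $J=0$ we have $\tau=1$, so $\mu_*>1/8$. □

**Corollary 6.1** *Consider deterministic methods in the model of §6.1, with $n\ge2(k+M)+p+8$.*

*(i) On problems with $\|A\|\le1$, $\|g\|\le\sqrt5$, $\Delta^2=\frac12$ and $\mu_*\ge\frac18$, the worst–case error in the multiplier is at least $\exp(-C(M+1)3^k)$. In particular, if $M$ is bounded by a polynomial in $k$, no bound of the form $C'\exp(-c\,r^k)$ with $c>0$ and $r>3$ holds independently of the dimension.*

*(ii) Suppose that $k$ eigenvalue queries and $M\le(\log\log(1/\varepsilon))^{O(1)}$ products suffice to reach relative objective error $\varepsilon$ on every problem. Then, as $\varepsilon\to0$,*

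$$k\ge\log_2\log_2(1/\varepsilon)+\log_3\log_2(1/\varepsilon)-O(\log\log\log(1/\varepsilon)).$$

*Proof.* For (i), take $J=0$.

For (ii), let $\rho=2^{\log_63}=3^{\log_62}$, so that $\log_\rho u=\log_2u+\log_3u$. With $J=\lfloor k\log_63\rfloor$ we have $2^J+3^{k-J}\le4\rho^k$. Theorem 6.1 then gives

$$\ln(1/\varepsilon)\le C(k+M+1)\rho^k.$$

If $k\ge\log_\rho\log_2(1/\varepsilon)$, there is nothing to prove. Otherwise $k+M+1\le(\log\log(1/\varepsilon))^{O(1)}$, and the claim follows on taking logarithms. □

## 7 Conclusions

Allowing the border to vary replaces the local superlinear convergence of [15] by global cubic convergence, with one eigenpair per iteration. It also gives a bound on the number of eigenproblems that depends only on the requested relative accuracy. The two terms of this bound correspond to finding the scale of $\mu_*$ and to finding its digits. Section 6 shows that, in the worst case, a deterministic method in our model must pay for both.

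These results count exact eigenproblems. They do not bound the work inside the eigensolver, and we claim no improvement over the matrix–vector complexity of Krylov methods [3]. The borders in Step 5 become short, so an implementation would have to compute the last $n$ components of each eigenvector to high relative accuracy. We have not analyzed rounding errors or carried out numerical experiments. We also leave open whether randomization helps, and whether the triple logarithm in Corollary 6.1 can be removed.
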